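# Replicate-Based Scale Models for Sparse Sequence Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence count data determine log-fold changes (LFCs) only up to a common shift, the change in total load. Sparse scale models recover this shift from the vector of compositional LFCs, for example from its mode. We ask whether that vector holds all the information about scale that sparsity makes available, and show that it does not. Suppose that $D$ taxa are measured in $n\ge2$ samples per condition, that at most a fraction $\varepsilon<1/2$ of them change, and that each has its own unknown noise law with variance at most $\sigma^2$. As $D\to\infty$, the best attainable error is of order $\sigma\sqrt{\varepsilon/n}$ from the LFCs, but $\sigma\varepsilon/n$ from the individual samples. Supplementing the LFCs with any fixed number of sample moments cannot improve their $n^{-1/2}$ rate. We determine the minimax error jointly in $n$, $D$ and $\varepsilon$, and attain it with a mode estimator built from products of replicates. With about $\log D$ replicates, it matches the optimal rate for known Gaussian noise. When most taxa change, we determine, up to a constant factor, how dispersed their effects must be for scale to be estimable.

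## 1 Introduction

Microbiome surveys and RNA-seq experiments measure proportions, while scientists usually want to know which taxa or genes change in absolute amount. The compositional LFC of every taxon differs from its true LFC by the same unknown shift. An error in this shift therefore enters every test in a differential analysis, and it matters whenever it is comparable to the standard error of an LFC.

Scale-Reliant Inference describes the missing information through a *scale model* (Nixon et al., 2022). Gu, Chiaromonte and Silverman (2025) developed scale models for sparse systems. Like LinDA (Zhou et al., 2022), their Sparse Scale Simulation Random Variable (SSRV) locates the unchanged taxa at the mode of the compositional LFCs. They prove consistency when the mode of the LFC distribution is exactly zero. They also report difficulty when the LFCs of unchanged taxa are noisy, and suggest external information, such as spike-ins, as one remedy.

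Their construction takes the shift to be conditionally independent of the data given the compositional LFCs. This looks harmless, since the LFCs are the only part of the composition that appears in the estimand. Yet sparsity is a statement about effects, and an LFC is an effect plus averaged biological noise. This raises a question that, to our knowledge, has not been asked: **under sparsity, how much information about scale is lost by averaging over samples?**

We make three contributions. First, we show that scale models based on LFCs have worst-case error comparable to a standard error, however many taxa are measured. The same holds after adding any fixed number of sample moments. Second, we find the minimax error when the individual samples are used, assuming only bounded variance. It is of smaller order than a standard error. In units of $\sigma$ and with many taxa, it is of the order of the *square* of the LFC-based error. Third, we allow most taxa to change and find the dispersion of effects that is necessary and sufficient for estimating scale.

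Section 2 sets up the problem. Section 3 examines summary-based scale models and reviews related work. Section 4 presents the new estimator and its guarantees, and Section 5 discusses limitations. Proofs are in Supplementary Section 1.

## 2 An Overview of Scale Models and Their Error

Let $W$ be a $D\times 2n$ matrix of positive absolute abundances, with $n$ control columns followed by $n$ treated columns. Write $W_{dj}=W^\parallel_{dj}W^\perp_j$, where $W^\perp_j$ is the column total. Like the consistency theory of Gu et al., we work in the limit of infinite sequencing depth, so that $W^\parallel$ is observed.

Pair column $j$ with column $n+j$; in an unpaired design any fixed pairing will do. Define

$$X_{dj}=\log\frac{W_{d,n+j}}{W_{dj}},\qquad t_j=\log\frac{W^\perp_{n+j}}{W^\perp_j},\qquad V_{dj}=\log\frac{W^\parallel_{d,n+j}}{W^\parallel_{dj}}=X_{dj}-t_j .$$

Their averages over $j$ are the true LFC $\theta_d$, the shift $\theta^\perp$ and the compositional LFC $\theta^\parallel_d$. Thus $\theta=\theta^\parallel+\theta^\perp\mathbf 1_D$, and the error in estimating $\theta^\perp$ is also the error in every estimated LFC.

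Each taxon independently draws a probability law $F_d$ from an unknown *population* $\Pi$ of laws with variance at most $\sigma^2$. Given these laws, the $X_{dj}$ are independent and $X_{dj}\sim F_d$. The *effect* $\beta_d$ is the mean of $F_d$. The noise may be skewed, discrete or heavy-tailed, and its law may depend on the effect. The control abundances are unrestricted and may depend on $X$. We write $\mathcal M(\varepsilon)$ for the class of such systems with $\Pi(\beta\neq0)\le\varepsilon$.

Fix a level $\alpha\in(0,0.05]$. The *minimax error* over a class is the infimum of those $r$ for which some estimator, possibly randomized, satisfies

$$P\big(|\hat\theta^\perp-\theta^\perp|>r\big)\le\alpha\quad\text{for every system in the class.}$$

We compare three kinds of estimator:

- $R_1$ is the minimax error of estimators that see only $\theta^\parallel$. These include any draw from, or summary of, a scale model $p(\theta^\perp\mid\theta^\parallel)$.
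- $R_k$ is the minimax error of estimators that see $\theta^\parallel$ and are also told the central sample moments of orders $2,\dots,k$ of each row of $X$.
- $R$ is the minimax error of estimators that see all of $W^\parallel$.

Throughout, $n\ge2$, $0<\varepsilon\le\varepsilon_0<1/2$ and $D\ge D_0$. The number $D_0$, the positive constants $c,C$ and those implied by $\asymp$ depend only on $\alpha$ and $\varepsilon_0$, or on $\alpha$ and the margin $\gamma$ introduced in Section 4.

## 3 Reviewing Summary-Based Scale Models and Pitfalls

**Confusing noise with signal.** In one system no taxon changes, but each has occasional large excursions in single samples. In another, a few taxa increase steadily across all samples. The two can have the same distribution of $\theta^\parallel$ with different shifts, although their replicates look nothing alike. Adding standard errors would separate this pair, but part (b) below shows that other pairs take its place.

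**Theorem 1.** *Over $\mathcal M(\varepsilon)$:*

*(a) $R_1\asymp\sigma\sqrt{(\varepsilon+1/D)/n}$.*

*(b) For every $k$ there is $a_k>0$ such that $R_k\ge a_k\,\sigma\varepsilon/\sqrt n$ for all $n$ and $D$.*

Part (a) is the familiar rate for robust mean estimation with bounded variance (see Lugosi and Mendelson, 2021), transferred to compositions. Part (b) needs a new construction.

The theorem covers the Parzen center and the Laplace scale model of Gu et al., though not their bootstrap, which revisits the columns. It does not contradict their consistency theorem. That theorem assumes that the *noisy* LFCs have mode zero, which sparsity of the effects does not guarantee.

**Unequal variances.** The obstruction for LFCs does not require unusual noise. Let $\phi$ be the $N(0,\sigma^2/(2n))$ density and put $\delta=\sigma(2n)^{-1/2}\Phi^{-1}\{1/(2-2\varepsilon)\}$. Following Huber (1964), the density $(1-\varepsilon)\max\{\phi(\cdot-\delta),\phi(\cdot+\delta)\}$ can be written as $(1-\varepsilon)\phi(\cdot\mp\delta)+\varepsilon Q_\pm$ for densities $Q_\pm$.

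Give a fraction $1-\varepsilon$ of taxa the law $N(\pm\delta,\sigma^2)$, and the rest $N(\beta,\sigma^2/2)$ with $\beta\sim Q_\pm$. The row means have the same law for both signs, while the majority moves by $2\delta$. Gaussian noise with a twofold range of variances is therefore enough.

**Partial solutions.** Estimating the shift is a version of estimating the empirical null of Efron (2004). For Gaussian noise with a common variance, Cai and Jin (2010) used the empirical characteristic function. Kotekal and Gao (2024) obtained the minimax rate for arbitrary effects, which in our notation is

$$\frac{\sigma}{\sqrt{nD}}+\frac{\sigma\varepsilon}{\sqrt{n\log(e+\varepsilon^2D)}}. \tag{1}$$

Wang, Chai and Gao (2026) give adaptive confidence intervals in that model, and Diakonikolas et al. (2026) treat other known noise laws. These results rely on a noise law shared by all features.

Deconvolution from replicates usually assumes noise that is independent of the signal (Delaigle, Hall and Meister, 2008) or Gaussian (McIntyre and Stefanski, 2011). When contaminated rows are completely arbitrary, the rate in $n$ remains $n^{-1/2}$ (Qiao and Valiant, 2018).

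The closest precedent for our rates is the binomial problem of Tian, Kong and Valiant (2017) and Vinayak et al. (2019). They learn a distribution of success probabilities, with Wasserstein error $1/n$ or $1/\sqrt{n\log D}$ depending on the regime. There the observations are bounded and their law is a known function of the mean. Neither holds here, and we also need the sharp dependence on $\varepsilon$.

## 4 Replicate-Based Scale Models

Our starting point is that products of independent replicates estimate powers of their mean without bias (Halmos, 1946). Whatever the law $F_d$,

$$\mathbb E\Big[\prod_{j=1}^m\Big(1+\frac{i\omega X_{dj}}m\Big)\,\Big|\,F_d\Big]=\Big(1+\frac{i\omega\beta_d}m\Big)^m . \tag{2}$$

Such products also appear in the martingale central limit theorem of McLeish (1974). The right side of (2) approximates $e^{i\omega\beta_d}$ for small effects, so it gives access to the effects with the noise removed. For large effects it explodes. We control this with a screen that a taxon passes with probability small enough to offset that growth.

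To allow most taxa to change, we quantify the idea of Gu et al. that unchanged taxa need only dominate the mode.

**Definition 1.** A system is *$(\gamma,\rho)$-sparse* if $\Pi(\beta=0)\ge\gamma+\Pi(\beta\in I)$ for every interval $I$ of length at most $2\rho$ that does not contain $0$.

Every system in $\mathcal M(\varepsilon)$ is $(1-2\varepsilon_0,\rho)$-sparse for all $\rho$.

### 4.1 Product-Kernel Mode Estimation

Let $m=\lfloor n/2\rfloor$, $I_1=\{1,\dots,m\}$ and $I_2=\{m+1,\dots,2m\}$. The constants $A,K,c_0,\kappa$ depend only on $\alpha$ and $\gamma$, and are specified in (4). Given a resolution $L\ge1$, put $T=c_0\sqrt{mL}$.

**1. Centering.** Call the first $\lfloor D/2\rfloor$ taxa *reference* taxa and the others *working* taxa. Let $r_j$ be the reference mean of $V_{dj}$, and set $Z_{dj}=(V_{dj}-r_j)/\sigma$. With bars denoting averages over $j$, the candidate modes are

$$\mathcal U=\big\{\bar Z_d+l/\sqrt{nL}:\ d\le K,\ l\in\mathbb Z,\ |l|\le3\sqrt L\big\}.$$

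**2. Screening.** Let $w_d(u)$ be the indicator that

$$\Big|\sum_{j\in I_1}(Z_{dj}-u)\Big|\le A\sqrt m\quad\text{and}\quad\sum_{j\in I_1}(Z_{dj}-u)^2\le A^2m .$$

**3. Mode.** Define

$$S(u,\omega)=\operatorname*{mean}_{d\text{ working}}\ w_d(u)\prod_{j\in I_2}\Big(1+\frac{i\omega(Z_{dj}-u)}m\Big),\qquad \hat g(u)=\frac1T\int_{-T}^T\Big(1-\frac{|\omega|}T\Big)S(u,\omega)\,d\omega .$$

The function $\hat g$ is real. Let $\hat u$ maximize it over $\mathcal U$, and set $\hat\theta^\perp_{\rm mode}=-\bar r-\sigma\hat u$.

**4. Phase correction.** Put $\omega_1=T\sqrt\kappa/2$. Let $\hat\varphi$ be the principal argument of $S(\hat u,\omega_1)$, clipped to $[-1,1]$, with $\operatorname{Arg}0=0$. Set

$$\hat\theta^\perp=-\bar r-\sigma\Big(\hat u+\frac m{\omega_1}\tan\frac{\hat\varphi}m\Big).$$

Step 3 is a kernel mode estimator for the effects themselves, with bandwidth of order $\sigma/\sqrt{nL}$. Step 4 uses the fact that, by (2), all unchanged taxa contribute the same expected phase. This makes the remaining bias proportional to $\varepsilon$.

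### 4.2 Optimality of Replicate-Based Scale Models

**Theorem 2.** *Over $\mathcal M(\varepsilon)$,*

$$R\asymp\frac{\sigma}{\sqrt{nD}}+\frac{\sigma\varepsilon}{\sqrt{n\log(e+\varepsilon^2D)}}+\frac{\sigma\varepsilon}{n}. \tag{3}$$

*The estimator $\hat\theta^\perp$ attains this rate with $\gamma=1-2\varepsilon_0$ and $L=\min\{n,\log(e+\varepsilon^2D)\}$. Moreover, $R\ge\sigma\varepsilon/n$ for every $D$.*

Comparing (3) with (1) shows that the whole cost of unknown, taxon-specific noise is the term $\sigma\varepsilon/n$. This term reflects partial identification, and no number of taxa removes it. The Gaussian rate is attained exactly when $n$ is at least of order $\log(e+\varepsilon^2D)$. Even two samples per condition improve the dependence on sparsity from $\sqrt\varepsilon$ to $\varepsilon$.

The next result places no majority requirement on the unchanged taxa.

**Theorem 3.** *Fix $\gamma\in(0,1/2)$ and let $h=\sigma/\sqrt{n\min\{n,\log D\}}$. Over the $(\gamma,\rho)$-sparse systems:*

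*(a) If $\rho\ge Ch$, then $R\asymp h$, and $\hat\theta^\perp_{\rm mode}$ attains this rate with $L=\min\{n,\log D\}$.*

*(b) If $\rho\le ch$, then $R=\infty$.*

*(c) If $\rho\le(1-2\gamma)\sigma/\sqrt n$, then $R_1=\infty$.*

When $Ch\le\rho\le(1-2\gamma)\sigma/\sqrt n$, no LFC-based estimator has a finite error guarantee, while the replicates determine the shift to within order $h$.

### 4.3 Uncertainty in Replicate-Based Scale Models

Let $r$ be the error bound for $\hat\theta^\perp$ in Theorem 2, and put $\hat\theta_d=\theta^\parallel_d+\hat\theta^\perp$. The intervals $\hat\theta_d\pm r$ cover all $D$ true LFCs simultaneously with probability at least $1-\alpha$. This uncertainty eventually becomes negligible next to the standard error $\sigma/\sqrt n$.

**Corollary 1.** *Let $n,D\to\infty$ at any relative rates. There are estimators based on $W^\parallel$ such that*

$$\max_d\ \sqrt n\,|\hat\theta_d-\theta_d|/\sigma\xrightarrow{p}0\quad\text{uniformly over }\mathcal M(\varepsilon_0).$$

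*No estimators based on $\theta^\parallel$ and a fixed number of central sample moments have this property.*

In particular, $\sqrt n(\hat\theta_d-\beta_d)$ has the same limiting distribution as it would if total load had been measured in every sample.

## 5 Discussion

Under sparsity, the compositional LFCs are not sufficient for scale. A scale model that conditions on the individual compositions can separate effects from noise without modeling the noise. This gives a remedy for noisy null features that needs no external controls.

These results have limitations. They are statements about rates: we have not optimized constants or benchmarked the estimator. For fixed $\varepsilon$, the improvement over LFCs is of order $\sqrt{\min\{n,\log D\}}$, which grows slowly. The estimator needs the variance bound $\sigma$, independence across taxa and known compositions. The lower bounds on $R$ also hold at finite depth, since counts are a randomization of $W^\parallel$.

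Two questions remain open. One is the exact constant in the term $\sigma\varepsilon/n$. The other is how much a few sample moments can help under light tails, since the proof of Theorem 1(b) uses rare excursions of size $\sigma\sqrt n$.

## References

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Delaigle, A., Hall, P. and Meister, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36**, 665–685.

Diakonikolas, I., Iakovidis, G., Kane, D. M. and Liu, S. (2026). Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

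Efron, B. (2004). Large-scale simultaneous hypothesis testing: the choice of a null hypothesis. *J. Amer. Statist. Assoc.* **99**, 96–104.

Gu, W., Chiaromonte, F. and Silverman, J. D. (2025). Sparse Bayesian partially identified models for sequence count data. arXiv:2512.12040.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17**, 34–43.

Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35**, 73–101.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* **49**, 393–410.

McIntyre, J. and Stefanski, L. A. (2011). Density estimation with replicate heteroscedastic measurements. *Ann. Inst. Statist. Math.* **63**, 81–99.

McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. *Ann. Probab.* **2**, 620–628.

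Nixon, M. P. et al. (2022). Scale reliant inference. arXiv:2201.03616.

Qiao, M. and Valiant, G. (2018). Learning discrete distributions from untrusted batches. *ITCS*.

Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*.

Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wang, Q., Chai, S. and Gao, C. (2026). Adaptive confidence intervals in Efron's Gaussian two-groups model. arXiv:2604.26992.

Zhou, H., He, K., Chen, J. and Zhang, X. (2022). LinDA: linear models for differential abundance analysis of microbiome compositional data. *Genome Biol.* **23**, 95.

## Supplementary Section 1: Lemmas and Proofs

All constructions scale with $\sigma$, so we take $\sigma=1$. Lemmas 1 and 2 serve the upper bounds, and Lemmas 3–5 the lower bounds.

**Lemma 1.** *For each $B\ge1$ there is $c_1\in(0,1)$ with the following property. If $Y_1,\dots,Y_m$ are i.i.d. with mean $b$ and variance at most $1$, then*

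$$q:=P\Big(\Big|\sum_j Y_j\Big|\le B\sqrt m,\ \sum_j Y_j^2\le B^2m\Big)\le2(1+c_1b^2)^{-m}.$$

*Proof.* We may assume $b\ge0$. Put $b_0=\sqrt{8e(1+B^2)}$, $\Gamma=1+(B+b_0)^2$ and $c_1=1/(8\Gamma)\le b_0^{-2}$.

Suppose $b\ge b_0$. Chebyshev's inequality gives

$$\mathbb Ee^{-Y_1^2/B^2}\le4/b^2+e^{-b^2/(4B^2)}\le4(1+B^2)/b^2.$$

By Markov's inequality,

$$q\le\big(e\,\mathbb Ee^{-Y_1^2/B^2}\big)^m\le\big(b_0^2/(2b^2)\big)^m\le(1+b^2/b_0^2)^{-m}.$$

Suppose $b\le b_0$, and let $\xi_j=Y_j-b$. Since $e^{x-x^2}\le1+x+x^2$ for all real $x$, we have $\mathbb E e^{-\lambda\xi_j-\lambda^2\xi_j^2}\le e^{\lambda^2}$. On the event defining $q$, $\sum\xi_j\le B\sqrt m-mb$ and $\sum\xi_j^2\le(B+b_0)^2m$. Hence, for $\lambda\ge0$,

$$q\le\exp\{\lambda(B\sqrt m-mb)+\lambda^2m\Gamma\}.$$

At $\lambda=b/(2\Gamma)$ the exponent is at most $B^2/(2\Gamma)-mb^2/(8\Gamma)\le\frac12-c_1mb^2$, which gives the claim. ∎

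We can now fix the tuning constants:

$$\kappa=\gamma/10,\qquad A=2+\sqrt{2/\kappa},\qquad c_0=\sqrt{\kappa c_1/24},\qquad (1-3\gamma/4)^K+12/K\le\alpha/2. \tag{4}$$

Here $c_1$ comes from Lemma 1 with $B=A+1$, and $K$ is an integer. Let $-\mu$ be the reference mean of $\beta_d$, and let $\eta_j$ be the reference mean of $\xi_{dj}=X_{dj}-\beta_d$. Then

$$Z_{dj}=\mu+\beta_d+\xi_{dj}-\eta_j,\qquad \theta^\perp=-\bar r-\mu+\bar\eta. \tag{5}$$

Let $\mathbb E'$ denote expectation given the laws $F_d$ and rows $X_{d\cdot}$ of the reference taxa. These determine $\mu$, $\eta$ and $\mathcal U$. For a working taxon with law $F$ and effect $\beta$, let $q_F(u)$ be the conditional probability that $w_d(u)=1$, and write

$$b=\mu+\beta-u,\qquad v=\omega/m,\qquad H(b,\omega)=\prod_{j\in I_2}\{1+iv(b-\eta_j)\}.$$

**Lemma 2.** *Suppose that $\Pi(\beta=0)\ge\gamma$ and $1\le L\le\min\{n,\log(e+D)\}$. With probability at least $1-\alpha/2$ over the reference taxa, the following hold for all $u$ and all $|\omega|\le T$.*

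*(a) $|\bar\eta|\le K/\sqrt{nD}$, and $|v\sum_{I_2}\eta_j|+v^2\sum_{I_2}\eta_j^2\le C\sqrt{L/D}$.*

*(b) Some $u_0\in\mathcal U$ has $T|u_0-\mu|\le c_0$ and $q_F(u_0)\ge1-\kappa$ for every $F$ with mean zero.*

*(c) $\mathbb E'S(u,\omega)=\int q_F(u)H(b,\omega)\,\Pi(dF)$, and $q_F(u)\,|H(b,\omega)-e^{i\omega b}|\le\kappa$ for every $F$.*

*(d) $\mathbb E'|S(u,\omega)-\mathbb E'S(u,\omega)|^2\le12e^{L/4}/D$.*

*Proof.* The $\eta_j$ are uncorrelated and centered, with variance at most $3/D$. By Markov's and Chebyshev's inequalities, with probability at least $1-12/K$,

$$\sum_{j\le n}\eta_j^2\le Kn/D,\qquad\Big|\sum_{j\in I}\eta_j\Big|\le K\sqrt{n/D}\quad\text{for }I=I_1,\ I_2,\ \{1,\dots,n\}.$$

Each taxon has $|\theta_d|\le2/\sqrt n$ with probability at least $3\gamma/4$. By (4), with probability at least $1-\alpha/2$, the display holds and some $d\le K$ has $|\theta_d|\le2/\sqrt n$. We work on this event.

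(a) This follows from the display, because $n\le3m$ gives $v^2\le3c_0^2L/n$. For later use, note also that $v^2\le\kappa c_1/8$. For $D\ge D_0$ we further have $|\sum_{I_1}\eta_j|\le\sqrt m$ and $\sum_{I_1}\eta_j^2\le m$.

(b) For the taxon $d\le K$ just found, $|\bar Z_d-\mu|=|\theta_d-\bar\eta|\le3/\sqrt n$. Hence some $u_0\in\mathcal U$ is within $1/\sqrt{nL}$ of $\mu$. An unchanged taxon fails the screen at $u_0$ only if $|\sum_{I_1}\xi_{dj}|>(A-2)\sqrt m$ or $\sum_{I_1}\xi_{dj}^2>(A-2)^2m$. This has probability at most $2/(A-2)^2=\kappa$.

(c) The identity follows from the conditional independence of the replicates. If $w_d(u)=1$, the variables $b+\xi_{dj}$, $j\in I_1$, satisfy the event in Lemma 1 with $B=A+1$. Therefore

$$q_F(u)\le2(1+c_1b^2)^{-m}. \tag{6}$$

Put $x_j=v(b-\eta_j)$ and $\zeta=v^2\sum_{I_2}\eta_j^2$. From $|(1+ix)e^{-ix}-1|\le x^2/2$ we obtain

$$\big|H-e^{i\sum x_j}\big|\le\prod_{I_2}(1+x_j^2/2)-1\le(1+v^2b^2)^me^\zeta-1 .$$

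By convexity, $(1+sx)^m-1\le s(1+x)^m$ for $s\in[0,1]$ and $x\ge0$. Apply this with $s=v^2/c_1\le\kappa/8$ and $x=c_1b^2$, and use (6). Since $\sum x_j=\omega b-v\sum_{I_2}\eta_j$, this gives

$$q_F(u)\,|H-e^{i\omega b}|\le e^\zeta\kappa/4+(e^\zeta-1)+\Big|v\sum_{I_2}\eta_j\Big|.$$

By (a), the right side is at most $\kappa$ for $D\ge D_0$.

(d) Given $F$, one summand of $S$ has second absolute moment at most

$$q_F(u)\prod_{I_2}\{1+v^2(1+2b^2+2\eta_j^2)\}\le q_F(u)(1+2v^2b^2)^me^{mv^2+2\zeta}\le6e^{L/4}.$$

The last step uses (6), $2v^2\le c_1$, $mv^2\le L/4$ and $\zeta\le1/2$. There are at least $D/2$ conditionally independent summands. ∎

Next we reduce lower bounds to testing. Some care is needed, because $\theta^\parallel$ depends on the column totals and so could reveal more about $X$ than its row means.

**Lemma 3.** *Let $\Pi_\pm$ be populations whose translates by $\mp\delta$ belong to a given class, and let $X^\pm$ be arrays drawn from $\Pi_\pm$. If their laws have total variation distance below $0.9$, then $R\ge\delta$. If this holds for the arrays of the first $k$ sample moments of their rows, then $R_k\ge\delta$.*

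*Proof.* For either sign, put $z_{dj}=X^\pm_{dj}-\operatorname{mean}_{d'}X^\pm_{d'j}$ and define a system in the class by

$$W_{dj}=\frac{z_{dj}}{e^{z_{dj}}-1},\qquad W_{d,n+j}=W_{dj}\exp(X^\pm_{dj}\mp\delta),$$

with $W_{dj}=1$ when $z_{dj}=0$. Since $\sum_dW_{dj}(e^{z_{dj}}-1)=0$, we have $t_j=\operatorname{mean}_dX^\pm_{dj}\mp\delta$. Thus $V=z$, and $W^\parallel$ is the same function of $X^\pm$ for both signs.

Let $\bar X$ be the grand mean of $X^\pm$. Then $\bar X-\hat\theta^\perp=\pm\delta+(\theta^\perp-\hat\theta^\perp)$. The left side is a randomized function of the array. For estimators in the definition of $R_k$, it is a randomized function of the first $k$ row moments. An error guarantee $r<\delta$ would make its sign a test with both error probabilities at most $0.05$. This requires total variation distance at least $0.9$. ∎

The next lemma uses the standard method of matching moments (see Cai and Low, 2011). Its Gaussian case recovers the logarithmic term in (1).

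**Lemma 4.** *Let $0<\varepsilon<1/2$, $M_*=\lceil\log(e+\varepsilon^2D)\rceil+4$ and $\delta_*=\max\{\varepsilon/n,\ \varepsilon/(e\sqrt{nM_*})\}$. Let $P,P'$ be probability measures on $[-\delta_*,\delta_*]$ with $P+P'$ symmetric. There are populations $\Pi,\Pi'$ whose effect distributions are at least $(1-\varepsilon)P$ and $(1-\varepsilon)P'$ as measures, and whose single-row laws have squared Hellinger distance at most $0.6/D$.*

*If $P,P'$ are supported on $[-\varepsilon/n,\varepsilon/n]$, the row laws can be taken equal.*

Here the squared Hellinger distance is $\int(\sqrt f-\sqrt{f'})^2$. The two arrays therefore have total variation distance at most $\sqrt{0.6}<0.9$.

*Proof.* First let $P,P'$ be supported on $[-\varepsilon/M,\varepsilon/M]$ for an integer $M\ge1$. Consider a polynomial of degree at most $M$ that is bounded by $1$ on $[-1,1]$. By Bernstein's inequality its derivative at $x$ is at most $M/\sqrt{1-x^2}$ in absolute value. Its integrals under $P$ and $P'$ thus differ by at most $2\varepsilon/(1-\varepsilon)$.

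The Hahn–Banach and Riesz theorems give a signed measure $\nu$ on $[-1,1]$, of norm at most $2\varepsilon/(1-\varepsilon)$, that agrees with $P-P'$ on polynomials of degree at most $M$. Its positive and negative parts have a common mass $s\le\varepsilon/(1-\varepsilon)$. Put

$$G=\frac{P+\nu^-}{1+s}\ge(1-\varepsilon)P,\qquad G'=\frac{P'+\nu^+}{1+s}\ge(1-\varepsilon)P'.$$

Their moments agree through order $M$, and all higher moments differ by at most $4\varepsilon$.

For supports in $[-\varepsilon/n,\varepsilon/n]$, take $M=n$. Draw $b$ from $G$ or $G'$, and let $F$ be the law on $\{-1,1\}$ with mean $b$. Each row probability is a polynomial in $b$ of degree $n$, so the row laws coincide.

Otherwise take $M=M_*$ and $B=\sqrt M/e$. Apply the construction after multiplying the support points of $P,P'$ by $\sqrt n/B$, and let $F=N(Bb/\sqrt n,1)$. The row mean is sufficient. Let $f,f'$ be the two densities of $\sqrt n$ times the row mean, and let $\phi_0$ be the standard normal density. The Hermite expansion gives

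$$\int\frac{(f-f')^2}{\phi_0}\le16\varepsilon^2\sum_{l>M}\frac{B^{2l}}{l!}\le16\varepsilon^2\sum_{l>M}e^{-l}\le16\varepsilon^2e^{-M}.$$

Symmetry of $P+P'$ and $B\varepsilon/M\le1/2$ give $f+f'\ge2(1-\varepsilon)e^{-1/8}\phi_0\ge\phi_0/2$. The squared Hellinger distance is therefore at most

$$\int\frac{(f-f')^2}{f+f'}\le32\varepsilon^2e^{-M}\le0.6/D. \qquad ∎$$

The last lemma exploits the existence of distinct samples with equal power sums. These force the expectation of any function of the sample moments to satisfy a differential equation.

**Lemma 5.** *For every $k\ge1$ there are $n_k$ and $a_k>0$ with the following property. For $n\ge n_k$ and $0<\varepsilon<1/2$, there are populations with $\Pi_\pm(\beta=\pm a_k\varepsilon/\sqrt n)\ge1-\varepsilon$ under which the first $k$ sample moments of a row have the same joint law.*

*Proof.* In this proof, constants depend only on $k$, and $l$ ranges over $1,\dots,k+2$. Let the multi-index $\mathbf o$ have entries $\binom{k+1}{l-1}$ at odd $l$ and zeros elsewhere. Define $\mathbf e$ likewise at even $l$. Both have total order $p=2^k$.

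Up to sign, $\sum_l(\mathbf o_l-\mathbf e_l)f(l)$ is a finite difference of $f$ of order $k+1$. It vanishes for polynomials of degree at most $k$. It does not vanish for $f=\log$, whose derivative of order $k+1$ has constant sign. Hence

$$\textstyle\prod_l l^{\mathbf o_l}\neq\prod_l l^{\mathbf e_l}. \tag{7}$$

*A family of noise laws.* For $y\in(1,2)^{k+2}$, write $|y|=\sum_l y_l$. Let $J$ take the values $0$ and $l$ with probabilities proportional to $1$ and $y_l/n$. Put

$$\ell(y)=\frac{\sum_l l\,y_l}{1+|y|/n}-s_0,$$

where $s_0$ makes $\ell$ vanish at the center of the box. Let $F_y$ be the law of $b_k(\sqrt n\,J-s_0/\sqrt n)$, with $b_k=(2\sum_l l^2)^{-1/2}$. It has variance at most $1$ and mean $b_k\ell(y)/\sqrt n$.

*The differential equation.* Let $\psi$ be any function of the first $k$ sample moments. Regard it as a function of the vector $\mathbf N$ that counts the nonzero values of $J$ in a row. The multinomial formula gives

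$$U(y):=(1+|y|/n)^n\,\mathbb E_{F_y}\psi=\sum_{|\mathbf N|\le n}\frac{n!}{(n-|\mathbf N|)!\,n^{|\mathbf N|}}\ \psi(\mathbf N)\,\frac{y^{\mathbf N}}{\mathbf N!}.$$

Rows with counts $\mathbf N+\mathbf o$ and $\mathbf N+\mathbf e$ have the same first $k$ moments, so $\psi$ agrees on them. Therefore $\mathcal LU=0$, where $\mathcal L=\partial^{\mathbf o}-\partial^{\mathbf e}$.

*The two populations.* Fix a smooth $\chi\ge0$ with compact support in the box and equal to $1$ near its center. For small $\delta>0$, let $G$ vanish to the left of $-\delta$ and satisfy $G^{(p-1)}=\mathbf 1_{[-\delta,\delta]}$. In the sense of distributions,

$$\mathcal L\{\chi\,G(\ell)\}=\chi\,\{(\nabla\ell)^{\mathbf o}-(\nabla\ell)^{\mathbf e}\}\,G^{(p)}(\ell)+\sum_{j<p}\chi_j\,G^{(j)}(\ell),$$

where the $\chi_j$ are supported in the box and bounded uniformly in $n$.

As $n\to\infty$, $\nabla\ell\to(1,\dots,k+2)$ uniformly. By (7), for $n\ge n_k$ the difference in braces has constant sign and is bounded away from zero. The distribution $G^{(p)}(\ell)$ is the difference of the surface measures on the hyperplanes $\{\ell=\mp\delta\}$, weighted by $1/|\nabla\ell|$. The sum over $j<p$ has $L^1$ norm $O(\delta)$, because the slab $\{|\ell|\le\delta\}$ has volume $O(\delta)$ and $G^{(j)}=O(\delta)$ on bounded sets for $j\le p-2$.

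The factor $(1+|y|/n)^n$ lies between $1$ and $e^{2(k+2)}$. With a suitable overall sign we may therefore write

$$\nu:=\pm(1+|y|/n)^n\mathcal L\{\chi\,G(\ell)\}=\nu_+-\nu_-+\nu_0 .$$

Here $\nu_\pm$ are positive measures on $\{\ell=\pm\delta\}$ with mass at least $c$, and $\|\nu_0\|\le C\delta$. Integration by parts gives

$$\int\mathbb E_{F_y}\psi\ \nu(dy)=\pm\int\chi\,G(\ell)\,\mathcal LU\,dy=0 .$$

Taking $\psi=1$ shows that $\nu_++\nu_0^+$ and $\nu_-+\nu_0^-$ have equal mass. Normalize them and use them as distributions of $y$. The resulting populations agree on every $\psi$, and they put mass at least $1-C\delta/c$ on $\beta=\pm b_k\delta/\sqrt n$. Take $\delta$ to be a sufficiently small fixed multiple of $\varepsilon$. ∎

We now prove the results of the main text. Theorem 3 comes before Theorem 2, which uses its estimator as a pilot.

**Proof of Theorem 1.** (a) Apply Lemma 3 with all taxa having law $N(\pm\delta,1)$, where $\delta=1/\sqrt{nD}$. The total variation distance is $2\Phi(1)-1<0.9$, so

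$$R\ge1/\sqrt{nD}\quad\text{and}\quad R_1\ge1/\sqrt{nD}. \tag{8}$$

Next put $\delta=\frac12\sqrt{\varepsilon/n}$. Let $F$ be the law of $-\delta+\sqrt{n/\varepsilon}\,J$, with $J$ Bernoulli$(\varepsilon/n)$. It has mean $\delta$ and variance at most $1$. Under $\Pi_+$ every taxon has law $F$. Under $\Pi_-$ every taxon is noise-free, with effect distributed as the mean of $n$ draws from $F$. This effect equals $-\delta$ with probability $(1-\varepsilon/n)^n\ge1-\varepsilon$. The row means have the same law, so $R_1\ge\delta$.

For the upper bound, let $u$ be the reference median of the $\theta_d$. Let $\tilde\mu$ be $u$ plus the working mean of $\theta_d-u$ clipped to $[-M,M]$, where $M=\{n(\varepsilon+1/D)\}^{-1/2}$. This rule is translation equivariant. Applying it to $\theta^\parallel$ and changing sign therefore estimates $\theta^\perp$ with error $|\tilde\mu|$.

Choose $K'$ with $\varepsilon_0+K'^{-2}<1/2$. Since $P(|\theta_d|>K'/\sqrt n)\le\varepsilon_0+K'^{-2}$, we have $|u|\le K'/\sqrt n$ with probability at least $1-\alpha/2$. Clipping moves $x$ by at most $x^2/M$, so on that event

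$$|\mathbb E'\tilde\mu|\le\varepsilon(|u|+M)+\frac{1+K'^2}{nM},\qquad\operatorname{Var}'(\tilde\mu)\le\frac2D\Big(\frac{1+K'^2}n+\varepsilon M^2\Big).$$

Chebyshev's inequality gives the stated rate.

(b) For $n\ge n_k$, combine Lemmas 3 and 5. For $n<n_k$, use Lemma 3 and the last part of Lemma 4, with point masses at $\pm\varepsilon/n$. This gives $R_k\ge\varepsilon/n\ge\varepsilon/\sqrt{n\,n_k}$. Decrease $a_k$ if necessary. ∎

**Proof of Theorem 3.** (a) We argue for any $L$ allowed in Lemma 2, and work on the event of that lemma. By Jensen's inequality, the variance bound in Lemma 2(d) also holds for $\hat g(u)$. Since $|\mathcal U|\le7K\sqrt L$, Chebyshev's inequality and a union bound give, with conditional probability at least $1-\alpha/2$,

$$|\hat g(u)-\mathbb E'\hat g(u)|+|S(u,\omega_1)-\mathbb E'S(u,\omega_1)|\le\tau:=\frac{Ce^{L/4}}{\sqrt D}\quad\text{for all }u\in\mathcal U. \tag{9}$$

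For $D\ge D_0$ we have $\tau\le\kappa$. Let $\mathcal K(x)=2(1-\cos x)/x^2$ be the Fejér kernel, which satisfies

$$\max\{0,1-x^2\}\le\mathcal K(x)\le\min\{1,4/x^2\}.$$

By Lemma 2(c) and (9),

$$\Big|\hat g(u)-\int q_F(u)\,\mathcal K\{T(\mu+\beta-u)\}\,\Pi(dF)\Big|\le2\kappa\quad\text{for all }u\in\mathcal U. \tag{10}$$

Write $\pi_0=\Pi(\beta=0)$. Lemma 2(b) and $c_0^2\le\kappa$ give $\hat g(u_0)\ge\pi_0-4\kappa$.

Now let $\rho\ge1/\omega_1$, and suppose $|u-\mu|>1/\omega_1$. The interval of radius $1/\omega_1$ about $u-\mu$ misses $0$, so it contains the effect with probability at most $\pi_0-\gamma$. Outside this interval the kernel in (10) is at most $\kappa$. Hence $\hat g(u)\le\pi_0-\gamma+3\kappa<\hat g(u_0)$. We conclude that

$$|\hat u-\mu|\le1/\omega_1\le C/\sqrt{nL}. \tag{11}$$

With (5) and Lemma 2(a), this proves the upper bound.

The class contains $\mathcal M(\varepsilon)$ for $\varepsilon=(1-\gamma)/2$. Lemmas 3 and 4, with point masses at $\pm\delta_*$, give the lower bound $R\ge\delta_*\ge ch$.

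(b) Apply Lemma 4 with $\varepsilon=(1-2\gamma)/4$, with $P$ the point mass at $0$ and $P'$ uniform on $[-\delta_*,\delta_*]$. For any $\delta>0$, let $\Pi_\pm$ be the equal mixture of $\Pi$ translated by $\pm\delta$ and $\Pi'$ translated by $\mp\delta$. By convexity, their row laws have squared Hellinger distance at most $0.6/D$.

After translation by $\mp\delta$, the effect distribution consists of an atom of mass $(1-\varepsilon)/2$ at $0$, a uniform part of the same mass, and a remainder of mass $\varepsilon$. If $\rho\le\varepsilon\delta_*$, the margin in Definition 1 is at least

$$\frac{1-\varepsilon}2-\frac{\rho}{2\delta_*}-\varepsilon\ge\frac12-2\varepsilon=\gamma .$$

Since $\varepsilon\delta_*\ge ch$ and $\delta$ is arbitrary, Lemma 3 gives $R=\infty$.

(c) Under $\Pi_\pm$, a taxon has law $N(\pm\delta,1)$ with probability $1/2$. Otherwise it is noise-free, with effect drawn from $N(\mp\delta,1/n)$. The row means have the same law for both signs. After translation by $\mp\delta$, the margin is at least $\frac12-\rho\sqrt{n/(2\pi)}\ge\gamma$. Again $\delta$ is arbitrary, so $R_1=\infty$. ∎

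**Proof of Theorem 2.** The lower bounds follow from (8) and from Lemmas 3 and 4 with point masses at $\pm\delta_*$.

For the upper bound, work on the event of probability at least $1-\alpha$ on which Lemma 2 and (9)–(11) hold. The choice of $L$ gives $\tau\le C(\varepsilon+D^{-1/2})$. Put $\pi_1=\int_{\beta=0}q_F(\hat u)\,\Pi(dF)$. By (10),

$$1-\varepsilon-4\kappa\le\hat g(\hat u)\le\pi_1+\varepsilon+2\kappa,$$

so $\pi_1\ge0.4\gamma$. Let $b_*=\mu-\hat u$ and $v=\omega_1/m$. By Lemma 2(c) and (9),

$$S(\hat u,\omega_1)=\pi_1H(b_*,\omega_1)+z,\qquad|z|\le(1+\kappa)\varepsilon+\tau.$$

The number $H(b_*,\omega_1)$ has modulus at least $1$ and argument $\varphi=\sum_{I_2}\arctan\{v(b_*-\eta_j)\}$. Put $\varphi_0=m\arctan(vb_*)$, which lies in $[-1,1]$ by (11). Taylor's theorem and Lemma 2(a) give

$$|\varphi-\varphi_0|\le\Big|v\sum_{I_2}\eta_j\Big|+v^2\sum_{I_2}\eta_j^2\le C\sqrt{L/D}.$$

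In particular, $|\varphi|\le2$ for $D\ge D_0$.

If $|z|\le\pi_1/2$, adding $z$ turns the argument by at most $\arcsin(|z|/\pi_1)\le\pi/6$, so it does not cross $\pm\pi$. Otherwise we use the trivial bound $|\operatorname{Arg}S-\varphi|\le\pi+2$. In both cases $|\operatorname{Arg}S-\varphi|\le12|z|/\pi_1$.

Clipping cannot increase the distance to $\varphi_0$. The map $x\mapsto m\tan(x/m)$ is $4$-Lipschitz on $[-1,1]$ and sends $\varphi_0$ to $\omega_1b_*$. Hence, by (5),

$$|\hat\theta^\perp-\theta^\perp|\le\frac{4|\hat\varphi-\varphi_0|}{\omega_1}+|\bar\eta|\le C\Big(\frac{\varepsilon}{\sqrt{nL}}+\frac1{\sqrt{nD}}\Big).$$

This is the rate (3). ∎

**Proof of Corollary 1.** Every $\hat\theta_d-\theta_d$ equals $\hat\theta^\perp-\theta^\perp$. For each fixed $\alpha$, the bound of Theorem 2 with $\varepsilon=\varepsilon_0$ is $o(n^{-1/2})$. Letting $\alpha\to0$ sufficiently slowly gives uniform convergence in probability.

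If estimators based on $k$ moments had the same property, $\hat\theta_1-\theta_1^\parallel$ would estimate $\theta^\perp$ well enough to give $R_k=o(n^{-1/2})$. This contradicts Theorem 1(b). ∎
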